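# Farthest points in strictly convex Banach spaces need not be generically unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strictly convex weak Asplund space, a generic point has at most one farthest point in a given bounded set. We show that strict convexity alone does not suffice. Let $X$ be a strictly convex Banach space which contains $\ell_\infty$, or has $\ell_1(\mathfrak c)$ as a quotient, or is the dual of a separable space containing $\ell_1$. Then $X$ has an equivalent strictly convex norm and a closed bounded set in which every point has a farthest point and a generic point has exactly two. It follows that a Köthe function space over a $\sigma$-finite measure has generic uniqueness under all equivalent strictly convex norms if and only if it is weak Asplund. For an explicit strictly convex, sequentially Kadec norm on $\ell_1(\mathfrak c)$ and an explicit set, the points of uniqueness even form a $\sigma$-porous set. We also show that every nonreflexive space with separable dual has an equivalent norm with the Mazur intersection property under which some closed bounded convex set has no farthest points. This answers a question of Bandyopadhyay.

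*Keywords:* Farthest point; Strict convexity; Weak Asplund space; $\sigma$-Porous set; Mazur intersection property

## 1. Introduction

Let $Z$ be a nonempty closed bounded subset of a real Banach space $X$. For $x\in X$ put

$$\Phi(x)=\sup_{z\in Z}\|x-z\|,\qquad F_Z(x)=\{z\in Z:\ \|x-z\|=\Phi(x)\}. \tag{1.1}$$

The elements of $F_Z(x)$ are the farthest points from $x$ in $Z$. They solve the perturbed problem $\sup_{z\in Z}\{J(z)+\|x-z\|\}$ of Baranger [3] in the case $J\equiv0$. We say that the norm has *generic uniqueness* if, for every such $Z$, the set $F_Z(x)$ has at most one element for all $x$ in a residual subset of $X$.

Edelstein [8] and Asplund [1] obtained farthest points from a dense set of points in uniformly convex spaces and in reflexive locally uniformly convex spaces, respectively. Lau [13] proved generic existence for weakly compact sets in any Banach space. Peng and Li [18] treated the perturbed problem for boundedly relatively weakly compact sets in Kadec spaces. For uniformly convex spaces and bounded $J$ they showed that the points without a solution form a $\sigma$-porous set. A survey is given in [4].

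Concerning uniqueness, it is observed in [18, Remark 2.1] that a perturbation $J$ can destroy it on an open set. When $J\equiv0$, on the other hand, adding strict convexity to the hypotheses of their existence theorem makes the problem generically well-posed. It is natural to ask whether compactness has anything to do with this, that is, whether every strictly convex norm has generic uniqueness. This is the farthest point counterpart of Stechkin's question on nearest points [20]. Zhivkov [21] proved that the answer is positive in weak Asplund spaces, hence in all separable and all reflexive spaces; see also [16]. We know of no earlier counterexample.

The main aim of this paper is to answer the question in the negative. Section 2 gives an explicit strictly convex Kadec space and a set for which solutions always exist but are unique only on a $\sigma$-porous set. Section 3 contains the main theorem: generic nonuniqueness occurs, after a strictly convex renorming, in a large class of spaces that includes $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$. This yields a converse of Zhivkov's theorem for Köthe function spaces and for duals of separable Banach lattices.

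Section 4 concerns the role of compactness in existence. Lau [13] showed that in a reflexive space with the Mazur intersection property, every closed bounded convex set is the closed convex hull of its farthest points. Bandyopadhyay [2, Question 3(a)] asked whether reflexivity can be replaced by the Radon–Nikodým property. We show that the conclusion fails, after renorming, in every nonreflexive space with separable dual.

We write $\mathbf B$ for the closed unit ball of $X$ and $\mathbf S^*$ for the unit sphere of $X^*$. Closed and open balls are denoted by $\mathbf B(x,r)$ and $\mathbf U(x,r)$, and $\mathfrak c$ is the cardinality of the continuum. For standard facts on the following notions we refer to [5,9].

**Definition 1.1.** The space $X$

(i) is *strictly convex* if its unit sphere contains no nontrivial segment;

(ii) is *(sequentially) Kadec* if weak and norm convergence of sequences coincide on its unit sphere;

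(iii) is *weak Asplund* if each continuous convex function on $X$ is Gâteaux differentiable on a residual set;

(iv) has the *Mazur intersection property* if each closed bounded convex set is an intersection of closed balls.

## 2. Porosity

We use porosity in the same uniform sense as [18].

**Definition 2.1.** A set $A\subset X$ is *porous* if there are $c,r_0>0$ such that every ball $\mathbf B(x,r)$ with $0<r\le r_0$ contains a closed ball of radius $cr$ disjoint from $A$. A countable union of porous sets is called *$\sigma$-porous*.

Both notions are unchanged under equivalent renorming.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $M(\mathbb T)=C(\mathbb T)^*$ be the space of real Borel measures with the variation norm $\|\cdot\|_1$, and let $\ell_1(\mathbb T)$ be its subspace of discrete measures. Put $K(\theta)=e^{\cos\theta-1}$ and

$$\|\mu\|=\Big(\iint K(s-t)\,d|\mu|(s)\,d|\mu|(t)\Big)^{1/2},\qquad Z=\{\pm\delta_t:\ t\in\mathbb T\}. \tag{2.1}$$

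Norms built from the variation $|\mu|$ are a familiar tool for renorming spaces of measures; see, for example, [19].

**Theorem 2.1.** *Let $X$ be $\ell_1(\mathbb T)$ or $M(\mathbb T)$. Then (2.1) defines an equivalent strictly convex norm on $X$, and $Z$ is closed and bounded. Every $\mu\in X$ has a farthest point in $Z$, and the set of those $\mu$ which have only one is $\sigma$-porous.*

**Remark 2.1.** The space $\ell_1(\mathbb T)$ has the Schur property, so it is Kadec under this norm. Hence weak compactness cannot be dropped from the uniqueness assertion of [18, Remark 2.1], even if the problem is solvable at every point.

The set of uniqueness is nevertheless dense. Indeed, by strict convexity, a point $z\in F_Z(\mu)$ is the only farthest point from $\mu+s(\mu-z)$ when $s>0$.

For $\mu\in X$ define the smooth function $U_\mu(t)=\int K(t-s)\,d|\mu|(s)$. We shall use the estimates

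$$e^{-2}\le K\le1,\qquad e^{-2}|\sin\theta|\le|K'(\theta)|\le1. \tag{2.2}$$

**Lemma 2.1.** *For each $k\in\mathbb N$, the following set is porous:*

$$A_k=\{\mu\in X:\ \|\mu\|_1\le k,\ \text{and } U_\mu'(t)=0 \text{ for some } t \text{ with } |\mu(\{t\})|\ge1/k\}.$$

**Proof.** We work with the norm $\|\cdot\|_1$. Put $n=2k(k+1)$ and $\gamma=e^{-2}/(2n)$. Let $\mu\in X$ and $0<r\le1/(2k)$. We may assume that $\|\mu\|_1\le k+1$, since otherwise $\mathbf B(\mu,r)$ misses $A_k$. Then

$$S=\{t:\ |\mu(\{t\})|\ge1/(2k)\}$$

has at most $n$ elements.

For fixed $t$, the set $\{s:|\sin(t-s)|<1/(2n)\}$ has length at most $\pi/n$. By (2.2) there is therefore a point $s$, not an atom of $\mu$, with $|K'(t-s)|\ge\gamma$ for all $t\in S$. For $j=0,\dots,n$ let $\nu_j=\mu+\frac{jr}{2n}\delta_s$. Then

$$U_{\nu_j}'(t)=U_\mu'(t)+\frac{jr}{2n}K'(t-s).$$

For each $t\in S$, this number has modulus less than $\gamma r/(4n)$ for at most one $j$. So for some $j$ we have $|U_{\nu_j}'|\ge\gamma r/(4n)$ on all of $S$.

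Let $\|\nu-\nu_j\|_1\le\gamma r/(8n)$. Then $\|\nu-\mu\|_1\le r$, so every $t$ with $|\nu(\{t\})|\ge1/k$ belongs to $S$. By (2.2), $|U_\nu'-U_{\nu_j}'|\le\|\nu-\nu_j\|_1$, so $U_\nu'$ has no zero in $S$. Thus $\nu\notin A_k$. □

**Proof of Theorem 2.1.** Expanding $e^{\cos\theta}$ in powers of $\cos\theta$ shows that all Fourier coefficients of $K$ are positive. Hence

$$H(\alpha,\beta)=\iint K(s-t)\,d\alpha(s)\,d\beta(t)$$

is an inner product on $M(\mathbb T)$. Since $K>0$, its norm $\|\cdot\|_H$ is strictly increasing on positive measures. Therefore

$$\|\mu+\nu\|\le\big\||\mu|+|\nu|\big\|_H\le\|\mu\|+\|\nu\|.$$

Also $e^{-1}\|\mu\|_1\le\|\mu\|\le\|\mu\|_1$ by (2.2). So (2.1) is an equivalent norm, and $Z$ is bounded and uniformly separated, hence closed.

Suppose that $\|\mu\|=\|\nu\|=1$ and $\|\mu+\nu\|=2$. Both inequalities above are then equalities, so $|\mu|=|\nu|$ and $|\mu+\nu|=2|\mu|$. The densities of $\mu$ and $\nu$ with respect to $|\mu|$ take the values $\pm1$, and their sum has modulus $2$. Thus $\mu=\nu$, and the norm is strictly convex.

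For $\sigma=\pm1$ we have $|\mu+\sigma\delta_t|\le|\mu|+\delta_t$, with equality exactly when $\sigma\mu(\{t\})\ge0$. Hence

$$\|\mu+\sigma\delta_t\|^2\le\|\mu\|^2+2U_\mu(t)+1,$$

with the same case of equality. It follows that

$$F_Z(\mu)=\{-\sigma\delta_t:\ U_\mu(t)=\max U_\mu,\ \ \sigma\mu(\{t\})\ge0\}\neq\emptyset .$$

If this set is a singleton, then $U_\mu$ attains its maximum at an atom of $\mu$, and so $\mu\in\bigcup_kA_k$. Lemma 2.1 completes the proof. □

## 3. Nonuniqueness

The main result of the paper is the following.

**Theorem 3.1.** *Let $X$ be a Banach space which admits an equivalent strictly convex norm and satisfies one of these conditions:*

(a) *$X$ contains an isomorphic copy of $\ell_\infty$;*

(b) *$X$ has a quotient isomorphic to $\ell_1(\mathfrak c)$;*

(c) *$X$ is the dual of a separable space containing an isomorphic copy of $\ell_1$.*

*Then there are an equivalent strictly convex norm on $X$ and a closed bounded set $Z$ such that $F_Z(x)\ne\emptyset$ for every $x\in X$, and $F_Z(x)$ has exactly two elements for every $x$ in a dense $G_\delta$-subset of $X$.*

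**Corollary 3.1.** *Let $X$ be either*

(i) *a $\sigma$-Dedekind complete Banach lattice with a weak unit which admits an equivalent strictly convex norm, or*

(ii) *the dual of a separable Banach lattice.*

*Then every equivalent strictly convex norm on $X$ has generic uniqueness if and only if $X$ is weak Asplund. In case* (i) *this happens exactly when $X$ is order continuous, and in case* (ii) *exactly when $X$ is separable.*

**Remark 3.1.** Case (i) includes every Köthe function space over a $\sigma$-finite measure [14]. Such a space maps continuously and injectively into some $L_1(\nu)$ with $\nu$ finite. Adding a strictly convex norm of $L_1(\nu)$ to its own norm makes it strictly convex.

The construction will be carried out under the following hypothesis, where $\Delta$ is the Cantor set with a fixed compatible metric.

**(H)** There are a family $(y_t)_{t\in\Delta}\subset\mathbf B$, a constant $\kappa\ge1$ and an injective bounded linear operator $T:X\to\ell_2$ such that $t\mapsto Ty_t$ is continuous and

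$$\sum|c_t|\le\kappa\Big\|\sum c_ty_t\Big\|\quad\text{for all finitely supported }(c_t). \tag{3.1}$$

We assume (H) from here through Lemma 3.4. Scale $T$ so that $\|T\|\le1/8$. After replacing $\Delta$ by a nonempty proper clopen subset, we may also assume that

$$Y=\overline{\operatorname{span}}\{y_t:t\in\Delta\}$$

has infinite codimension.

The new norm will be a maximum of norms indexed by $\lambda\in\Delta$. Each is built from $\operatorname{dist}(\cdot,Y)$ and three further seminorms:

- $\rho_\lambda$ provides strict convexity in all directions except $y_\lambda$;
- $p_\lambda$ has a corner in the direction $y_\lambda$;
- $\chi_\lambda$ vanishes on $Y$ and allows a small change of $x$ to move the maximizing index $\lambda$.

*The seminorms $\rho_\lambda$.* Let $\Pi_\lambda$ be the orthogonal projection of $\ell_2$ onto $(Ty_\lambda)^\perp$, and put

$$\rho_\lambda(v)=\|\Pi_\lambda Tv\|.$$

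This seminorm satisfies the parallelogram law, and its kernel is $\mathbb Ry_\lambda$.

The map $\lambda\mapsto\Pi_\lambda$ is norm continuous, and $\|\Pi_\lambda-\Pi_{\lambda'}\|\le1$ always. So we can choose finite partitions $\mathcal P_0=\{\Delta\},\mathcal P_1,\dots$ of $\Delta$ into nonempty clopen cells, each refining the preceding one and with mesh tending to $0$, such that $\|\Pi_\lambda-\Pi_{\lambda'}\|\le2^{-k}$ on each cell of $\mathcal P_k$. Let $C_k(\lambda)$ be the cell of $\mathcal P_k$ containing $\lambda$. Then

$$|\rho_\lambda(v)-\rho_{\lambda'}(v)|\le2^{-k-3}\|v\|\quad\text{for }\lambda'\in C_k(\lambda). \tag{3.2}$$

*The seminorms $p_\lambda$.* Put $D_n=\{1,\dots,n\}\times\{-1,1\}$. Choose recursively integers $k_n\ge n^3$ and continuous maps $d_n:\Delta\to D_n$ such that

$$\text{on each cell of }\mathcal P_{k_n},\ \ d_1,\dots,d_{n-1}\text{ are constant and }d_n\text{ takes every value in }D_n. \tag{3.3}$$

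This is possible because the mesh tends to $0$ and each cell is again a Cantor set.

Let $(\theta_n)$ list the continuous functions $\Delta\to\{-1,1\}$, each one infinitely often. For $1\le i\le n$ define the continuous function

$$\varphi_{n,i}(t)=\begin{cases}\tau&\text{if }d_n(t)=(i,\tau)\text{ for some }\tau,\\ \theta_n(t)&\text{otherwise.}\end{cases}$$

If $F\subset\Delta$ has fewer than $n$ points, then $\varphi_{n,i}=\theta_n$ on $F$ for some $i$. Thus any choice of signs on a finite set is realized by some $\varphi_{n,i}$ for infinitely many $n$.

By (3.1) and the Hahn–Banach theorem, for each cell $C$ there is $a_{n,i,C}\in X^*$ of norm at most $\kappa$ with $a_{n,i,C}(y_t)=\varphi_{n,i}(t)1_C(t)$ for all $t$. Set

$$a^\lambda_{n,i}=\sum_{k\ge0}2^{-k-1}a_{n,i,C_k(\lambda)},\qquad p_\lambda(v)=\limsup_{n\to\infty}\max_{i\le n}|a^\lambda_{n,i}(v)|.$$

Then

$$\|a^\lambda_{n,i}\|\le\kappa,\qquad \|a^\lambda_{n,i}-a^{\lambda'}_{n,i}\|\le\kappa2^{-k}\quad\text{for }\lambda'\in C_k(\lambda), \tag{3.4}$$

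and

$$a^\lambda_{n,i}(y_t)=w(\lambda,t)\,\varphi_{n,i}(t). \tag{3.5}$$

Here $w(\lambda,\lambda)=1$. For $t\ne\lambda$ we have $w(\lambda,t)=1-2^{-k-1}$, where $k$ is the largest integer with $t\in C_k(\lambda)$.

Since all finite sign patterns are realized, $p_\lambda(\sum c_ty_t)=\sum w(\lambda,t)|c_t|$ for finite sums. Hence

$$p_\lambda(y)\ge\|y\|/2\quad\text{for }y\in Y. \tag{3.6}$$

*The seminorms $\chi_\lambda$.* These come from the next lemma.

**Lemma 3.1.** *There are functionals $g_{n,d}\in\mathbf S^*$ vanishing on $Y$ and vectors $b_{n,d}\in\mathbf B$, for $n\in\mathbb N$ and $d\in D_n$, such that $\max_d|g_{n,d}(v)|\to0$ for each $v\in X$, and*

$$g_{n,d}(b_{n,d})\ge1/3,\qquad|g_{n,d'}(b_{n,d})|\le1/6\quad\text{for }d'\ne d.$$

**Proof.** By the Josefson–Nissenzweig theorem [7, Chapter XII], the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Applied to $X/Y$, it gives such a sequence $(f_j)$ in $Y^\perp$.

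We claim that $\liminf_j\operatorname{dist}(f_j,G)\ge1/2$ for every finite-dimensional subspace $G\subset X^*$. Suppose that $\|f_j-h_j\|\le c$ along a subsequence, with $h_j\in G$. We may assume that $h_j\to h$. Weak\* lower semicontinuity of the norm gives $\|h\|\le c$, and so $1\le2c$.

Now $\operatorname{dist}(f_j,G)$ is the norm of $f_j$ on the common kernel of $G$. We can therefore select recursively a subsequence $(g_m)$ of $(f_j)$ and vectors $b_m\in\mathbf B$ such that, for all $l<m$,

$$g_m(b_m)\ge1/3,\qquad g_l(b_m)=0,\qquad|g_m(b_l)|\le1/6.$$

Divide these sequences into consecutive blocks of lengths $|D_1|,|D_2|,\dots$. □

Define

$$\chi_\lambda(v)=\sum_{n\ge1}2^{-n^2}|g_{n,d_n(\lambda)}(v)|,\qquad P_\lambda(v)=p_\lambda(v)+\chi_\lambda(v)+\operatorname{dist}(v,Y)+\rho_\lambda(v).$$

For $s\ge0$ put

$$\Psi_s(v,\lambda)=\big((P_\lambda(v)+s)^2+\rho_\lambda(v)^2\big)^{1/2},\qquad N(v)=\max_{\lambda\in\Delta}\Psi_0(v,\lambda). \tag{3.7}$$

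By (3.2), (3.4) and the continuity of each $d_n$, the functions $\rho$, $p$, $\chi$, $P$ and $\Psi_s$ are jointly continuous on $X\times\Delta$. In particular the maximum in (3.7) is attained.

For $\sigma=\pm1$ let

$$L^\sigma_\lambda(v)=\limsup_{n\to\infty}\max_{i\le n}\sigma\varphi_{n,i}(\lambda)a^\lambda_{n,i}(v),$$

so that $p_\lambda=\max\{L^+_\lambda,L^-_\lambda\}$. The other three summands of $P_\lambda$ vanish at $y_\lambda$. Hence (3.5) gives, for $c\in\mathbb R$,

$$P_\lambda(v+cy_\lambda)=P_\lambda(v)-p_\lambda(v)+\max\{L^+_\lambda(v)+c,\ L^-_\lambda(v)-c\}. \tag{3.8}$$

**Lemma 3.2.** *$N$ is an equivalent strictly convex norm on $X$.*

**Proof.** Each $\Psi_0(\cdot,\lambda)$ is a seminorm, and $\rho_\lambda\le P_\lambda\le(\kappa+3)\|\cdot\|$. By (3.4) and (3.6), for $y\in Y$,

$$p_\lambda(v)\ge\tfrac12\|y\|-\kappa\|v-y\|\ge\tfrac12\|v\|-(\kappa+\tfrac12)\|v-y\|.$$

Hence $\|v\|\le2p_\lambda(v)+(2\kappa+1)\operatorname{dist}(v,Y)\le(2\kappa+1)P_\lambda(v)$. So $N$ is an equivalent norm.

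Suppose that $N(v+h)=N(v-h)=N(v)$. Choose $\lambda$ with $N(v)=\Psi_0(v,\lambda)$. Adding the two inequalities $\Psi_0(v\pm h,\lambda)^2\le\Psi_0(v,\lambda)^2$ and using the parallelogram law, we get

$$\big[P_\lambda(v+h)^2+P_\lambda(v-h)^2-2P_\lambda(v)^2\big]+2\rho_\lambda(h)^2\le0.$$

The bracket is nonnegative, and it vanishes only if $P_\lambda(v\pm h)=P_\lambda(v)$. Therefore $h=cy_\lambda$ for some $c$, and $P_\lambda(v\pm cy_\lambda)=P_\lambda(v)$. But by (3.8), the larger of the two numbers $P_\lambda(v\pm cy_\lambda)$ equals $P_\lambda(v)+|c|$. Thus $h=0$. □

**Lemma 3.3.** *Let $v\in X$, $s\ge0$, $c>0$, $\sigma=\pm1$ and $\lambda,t\in\Delta$. Then*

$$\Psi_s(v+\sigma cy_t,\lambda)\le\Psi_{s+c}(v,\lambda).$$

*Equality holds if and only if $\lambda=t$ and $L_t^\sigma(v)=p_t(v)$.*

**Proof.** For $\lambda=t$ the assertion follows from (3.8) and $\rho_t(y_t)=0$.

Let $\lambda\ne t$, and let $k$ be the largest integer with $t\in C_k(\lambda)$. Put

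$$r=c\rho_\lambda(y_t),\qquad A=P_\lambda(v)+s+cw(\lambda,t)+r.$$

Then $P_\lambda(cy_t)=cw(\lambda,t)+r$ and $A\ge\rho_\lambda(v)$. Hence

$$\Psi_s(v+\sigma cy_t,\lambda)^2\le A^2+(\rho_\lambda(v)+r)^2\le(A+r)^2+\rho_\lambda(v)^2.$$

By (3.2), $r\le c2^{-k-3}$, so $cw(\lambda,t)+2r\le c(1-2^{-k-2})<c$. Thus $A+r<P_\lambda(v)+s+c$, and the inequality is strict. □

Take $Z=\{\pm y_t:t\in\Delta\}$. This set is bounded, and it is closed by (3.1). Let $M(x)$ be the set of maximum points of $\Psi_1(x,\cdot)$ on $\Delta$. The map $M$ has nonempty values and a closed graph. Since $\Delta$ is compact, it is upper semicontinuous.

Apply Lemma 3.3 with $s=0$ and $c=1$. With respect to the norm $N$, we obtain $\Phi(x)=\max\Psi_1(x,\cdot)$ and

$$F_Z(x)=\{-\sigma y_t:\ t\in M(x),\ L^\sigma_t(x)=p_t(x)\}\ne\emptyset. \tag{3.9}$$

**Lemma 3.4.** *For every $x$ in a dense $G_\delta$-subset of $X$, the set $M(x)$ is a singleton $\{t\}$ and $L^+_t(x)=L^-_t(x)=p_t(x)$.*

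**Proof.** For $m\in\mathbb N$ and $\sigma=\pm1$, let $O_{m,\sigma}$ be the open set of pairs $(x,\lambda)$ such that

$$\sigma\varphi_{n,i}(\lambda)a^\lambda_{n,i}(x)>p_\lambda(x)-1/m\quad\text{for some }n\ge m\text{ and }i\le n.$$

Put

$$G_{m,\sigma}=\{x:\ \operatorname{diam}M(x)<1/m,\ \ \{x\}\times M(x)\subset O_{m,\sigma}\}.$$

This set is open, because $M$ has a closed graph and $\Delta$ is compact. Every point of $\bigcap_{m,\sigma}G_{m,\sigma}$ has the required properties. It remains to prove that each $G_{m,\sigma}$ is dense.

We first show that $M$ is single-valued on a dense set. Let $x_0\in X$ and $c>0$. Choose $t$ maximizing $\Psi_{1+c}(x_0,\cdot)$ and a sign $\sigma_0$ with $L_t^{\sigma_0}(x_0)=p_t(x_0)$. Put $x=x_0+\sigma_0cy_t$. For $\lambda\ne t$, Lemma 3.3 gives

$$\Psi_1(x,\lambda)<\Psi_{1+c}(x_0,\lambda)\le\Psi_{1+c}(x_0,t)=\Psi_1(x,t).$$

Hence $M(x)=\{t\}$, and $\|x-x_0\|\le c$.

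It now suffices to approximate a point $x$ with $M(x)=\{t\}$ by points of $G_{m,\sigma}$. By (3.4) and upper semicontinuity, there is a neighborhood $V$ of $t$, of diameter less than $1/m$, with the following property. For every sufficiently small $\varepsilon>0$, if $\|x'-x\|\le\varepsilon$, then $M(x')\subset V$ and

$$|a^\lambda_{n,i}(x')-a^t_{n,i}(x)|\le\frac1{4m}\quad\text{for all }\lambda\in V\text{ and all }i\le n. \tag{3.10}$$

In that case also $|p_\lambda(x')-p_t(x)|\le1/(4m)$. Fix such an $\varepsilon$ and put $R=\|x\|+\varepsilon$.

By the definition of $p_t$, for infinitely many $n$ there is $d=(i,\tau)\in D_n$, depending on $n$, with

$$\sigma\tau\,a^t_{n,i}(x)>p_t(x)-\frac1{2m}. \tag{3.11}$$

For these $n$ put $x_n=x+\varepsilon b_{n,d}$. We claim that, if $n$ is large enough, then

$$d_n(\lambda)=d\quad\text{for all }\lambda\in M(x_n). \tag{3.12}$$

Let $\lambda\in\Delta$ satisfy $d_n(\lambda)\ne d$. By (3.3) there is $\lambda'\in C_{k_n}(\lambda)$ with $d_n(\lambda')=d$, and $d_j(\lambda')=d_j(\lambda)$ for $j<n$. Lemma 3.1 gives

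$$\begin{aligned}\chi_{\lambda'}(x_n)-\chi_\lambda(x_n)&\ge2^{-n^2}\Big(\frac\varepsilon6-2\max_{e\in D_n}|g_{n,e}(x)|\Big)-R\sum_{j>n}2^{-j^2}\\&=2^{-n^2}\Big(\frac\varepsilon6-o(1)\Big).\end{aligned}$$

On the other hand, by (3.2), (3.4) and $k_n\ge n^3$,

$$|p_{\lambda'}(x_n)-p_\lambda(x_n)|\le\kappa R2^{-n^3},\qquad r:=|\rho_{\lambda'}(x_n)-\rho_\lambda(x_n)|\le R2^{-n^3}.$$

These estimates are uniform in $\lambda$. So for large $n$ we have $P_{\lambda'}(x_n)>P_\lambda(x_n)+r$.

Put $A=P_\lambda(x_n)+1$. Since $A\ge\rho_\lambda(x_n)$, we have $\rho_\lambda(x_n)^2-\rho_{\lambda'}(x_n)^2\le2Ar$. Therefore

$$\Psi_1(x_n,\lambda')^2>(A+r)^2+\rho_{\lambda'}(x_n)^2\ge A^2+\rho_\lambda(x_n)^2=\Psi_1(x_n,\lambda)^2.$$

Thus $\lambda\notin M(x_n)$, which proves (3.12).

Take $n\ge m$ satisfying (3.11) and (3.12), and let $\lambda\in M(x_n)$. Then $\lambda\in V$ and $\varphi_{n,i}(\lambda)=\tau$. By (3.10) and (3.11),

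$$\sigma\varphi_{n,i}(\lambda)a^\lambda_{n,i}(x_n)>p_t(x)-\frac3{4m}\ge p_\lambda(x_n)-\frac1m.$$

Hence $x_n\in G_{m,\sigma}$, and $\|x_n-x\|\le\varepsilon$. □

**Proof of Theorem 3.1.** If $X$ satisfies (H), the conclusion follows from Lemma 3.2, (3.9) and Lemma 3.4. For generic $x$ we get $F_Z(x)=\{y_t,-y_t\}$, where $M(x)=\{t\}$.

Assume (c), say $X=E^*$. By a theorem of Pełczyński [17], a separable Banach space containing $\ell_1$ has $C(\Delta)$ as a quotient. Let $Q:E\to C(\Delta)$ be a linear surjection with $\|Q\|\le1$, and put $y_t=Q^*\delta_t$. Since $Q^*$ is an isomorphic embedding, (3.1) holds. Let $(v_j)$ be dense in the unit ball of $E$ and put $Tx=(2^{-j}x(v_j))_j$. Then $T$ is injective, and $Ty_t=(2^{-j}(Qv_j)(t))_j$ depends continuously on $t$. So (H) holds.

In particular, $\ell_\infty=\ell_1^*$ satisfies (H). Taking $E=C(\Delta)$ and $Q$ the identity, we see that the subspace $\ell_1(\Delta)$ of $C(\Delta)^*$ satisfies (H) too.

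In cases (a) and (b), the injectivity of $\ell_\infty$ and the lifting property of $\ell_1(\mathfrak c)$, respectively, give a decomposition $X=X_0\oplus W$ in which $X_0$ satisfies (H). Construct $N$ and $Z$ in $X_0$, and let $|\cdot|$ be an equivalent strictly convex norm on $W$. The norm $(N(x_0)^2+|w|^2)^{1/2}$ on $X$ is equivalent and strictly convex. Under it, $F_Z(x_0+w)=F_Z(x_0)$ for all $x_0\in X_0$ and $w\in W$. The conclusion follows. □

**Proof of Corollary 3.1.** We recall why a strictly convex norm on a weak Asplund space has generic uniqueness [21]. We may assume that $Z$ is not a singleton, so that $\Phi>0$. If $z\in F_Z(x)$, then any unit functional norming $x-z$ is a subgradient of the convex function $\Phi$ at $x$. At a point of Gâteaux differentiability, one functional therefore norms $x-z$ for all $z\in F_Z(x)$. By strict convexity there is at most one such $z$.

In case (i), suppose that $X$ is order continuous, with weak unit $e$. The interval $[0,e]$ is weakly compact and spans a dense subspace [14, Sections 1.a and 1.b]. So $X$ is weakly compactly generated, hence weak Asplund [9]. If $X$ is not order continuous, it contains $\ell_\infty$ [14, Propositions 1.a.7 and 1.a.8], and Theorem 3.1(a) applies.

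In case (ii), write $X=E^*$. This space maps injectively into $\ell_2$, so it admits a strictly convex norm. If $X$ is separable, it is weak Asplund by Mazur's theorem. By Lotz's theorem, a Banach lattice not containing $\ell_1$ has a dual with the Radon–Nikodým property [15, Section 5.4], and so a separable such lattice has a separable dual. Hence, if $X$ is nonseparable, then $E$ contains $\ell_1$, and Theorem 3.1(c) applies. □

**Remark 3.2.** In Theorems 2.1 and 3.1 the set $Z$ may be replaced by its closed convex hull. This leaves $\Phi$ unchanged. Farthest points under a strictly convex norm are extreme points, and the hull is an isomorphic image of an $\ell_1$-ball, whose extreme points correspond exactly to $Z$.

We have not determined whether the equivalence in Corollary 3.1 holds for every Banach space that admits a strictly convex norm.

## 4. Nonexistence

Bandyopadhyay [2, Example 1] used the failure of the Radon–Nikodým property to obtain a space with the Mazur intersection property containing a closed bounded convex set without farthest points. For spaces with separable dual, nonreflexivity is enough.

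**Theorem 4.1.** *Let $X$ be a nonreflexive Banach space with separable dual. Then there are an equivalent norm on $X$ with the Mazur intersection property and a nonempty closed bounded convex set $Z$ such that $F_Z(x)=\emptyset$ for every $x\in X$.*

**Remark 4.1.** The James space is nonreflexive, has a separable dual and has the Radon–Nikodým property. So the answer to [2, Question 3(a)] is negative.

Deville and Zizler [6] had already linked weak compactness with the existence of farthest points under all equivalent norms. The new point is that the norm can have the Mazur intersection property. We obtain it by cutting a dense family of flat faces, in the spirit of [11].

We use two known facts.

- A norm has the Mazur intersection property if and only if the weak\* denting points of the dual ball are dense in the dual sphere [10].
- If a norm has this property and its norm-attaining functionals contain a nonempty open set, then the space is reflexive [12].

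Since $X^*$ is separable, we may assume that the dual norm of $\|\cdot\|$ is locally uniformly convex [5]. Then $\|\cdot\|$ is Fréchet smooth and has the Mazur intersection property. By the second fact, the set $D$ of functionals in $\mathbf S^*$ which do not attain their norm is dense in $\mathbf S^*$.

Let $\Gamma$ be a maximal subset of $D$ such that $\|g+g'\|\ge1/2$ and $\|g-g'\|\ge1/2$ for distinct $g,g'\in\Gamma$. The set $\pm\Gamma$ is closed, and every element of $D$ is within $1/2$ of it. Hence

$$N_0(v)=\sup_{g\in\Gamma}|g(v)|\quad\text{satisfies}\quad\tfrac12\|v\|\le N_0(v)\le\|v\|. \tag{4.1}$$

Choose a sequence $(g_n)\subset D$, dense in $\mathbf S^*$, with $g_i\ne\pm g_j$ for $i\ne j$. Let $E_n=\{\pm g_1,\dots,\pm g_n\}$, and let $\beta_n$ be the least distance between distinct points of $E_{n+1}$. By local uniform convexity there is $\eta_n\in(0,2^{-n})$ such that

$$f\in\mathbf S^*,\ \ g\in E_n,\ \ \|f+g\|\ge2-n\eta_n\quad\Longrightarrow\quad\|f-g\|<\beta_n/2. \tag{4.2}$$

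**Lemma 4.1.** *There are positive multiples $f_n$ of $g_n$, with $\|f_n\|\ge1/2$, such that the norms $N_n=\max\{N_0,|f_1|,\dots,|f_n|\}$ increase to an equivalent norm $N$ with the Mazur intersection property, and $N\le(1+\eta_n)N_n$ for all $n\ge1$.*

**Proof.** We choose recursively $f_n$, points $v_n$ and radii $r_n>0$ so that

$$N_n=f_j\ \text{ on }\ \mathbf U\big(v_j,(1+2^{-n})r_j\big)\quad\text{for }1\le j\le n. \tag{4.3}$$

Suppose that $N_{n-1}$ has been defined, and let $N_{n-1}^*$ be its dual norm. Put $h_n=g_n/N_{n-1}^*(g_n)$. Then $|h_n|\le N_{n-1}$, and $\|h_n\|\ge1/2$ by (4.1).

For $j<n$, the nonzero functionals $f_j\pm h_n$ are nonnegative on $\mathbf U(v_j,(1+2^{-n+1})r_j)$. They are therefore at least $2^{-n}r_j\|f_j\pm h_n\|$ on the smaller ball in (4.3). So, if $\varepsilon_n>0$ is small enough, the functional $f_n=(1+\varepsilon_n)h_n$ satisfies $|f_n|\le f_j$ on that ball for every $j<n$. We also require

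$$1+\varepsilon_n\le(1+\eta_j)^{2^{-n}}\quad\text{for }1\le j<n. \tag{4.4}$$

Since $N_{n-1}^*(f_n)>1$, the open set $\{f_n>N_{n-1}\}$ contains a ball $\mathbf U(v_n,2r_n)$. This gives (4.3).

We have $N_n\le(1+\varepsilon_n)N_{n-1}$. By (4.4), $N=\lim N_n$ is an equivalent norm with $N\le(1+\eta_n)N_n$. By (4.3), $N=f_j$ near $v_j$, so $f_j$ is the Fréchet derivative of $N$ at $v_j$. By Šmulyan's lemma, $f_j$ is a weak\* denting point of the dual ball of $N$. The functionals $f_j=g_j/N^*(g_j)$ are dense in the dual sphere of $N$. Hence $N$ has the Mazur intersection property. □

**Proof of Theorem 4.1.** Equip $X$ with the norm $N$, and let $Z=\mathbf B$ be the unit ball of $\|\cdot\|$. Suppose that $z\in F_Z(x)$ for some $x$, and put $R=\Phi(x)=N(x-z)>0$.

By Lemma 4.1, $N_n(x-z)>(1-\eta_n)R$. So there is $u_n\in\pm\Gamma\cup\{\pm f_1,\dots,\pm f_n\}$ with

$$u_n(x-z)>(1-\eta_n)R.$$

Since $u_n\le N$, we also have $u_n(x)+\|u_n\|\le R$. Hence $u_n(-z)>\|u_n\|-\eta_nR$. As $\|u_n\|\ge1/2$, the functional $e_n=u_n/\|u_n\|\in\pm\Gamma\cup E_n$ satisfies

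$$e_n(-z)>1-2\eta_nR.$$

It follows that $\|z\|=1$. Choose $f\in\mathbf S^*$ with $f(-z)=1$. Then $f\notin D$ and $\|f+e_n\|>2-2\eta_nR$. By local uniform convexity, $e_n\to f$. The closed set $\pm\Gamma$ lies in $D$, so $e_n\in E_n$ for all large $n$.

For large $n$, (4.2) now gives $\|f-e_n\|<\beta_n/2$. Since $\beta_{n+1}\le\beta_n$, we obtain $\|e_n-e_{n+1}\|<\beta_n$. Both functionals belong to $E_{n+1}$, so they are equal. Thus $(e_n)$ is eventually constant, and its limit $f$ belongs to $D$. This contradiction proves the theorem. □
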